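# Badly approximable numbers from partial randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tadaki introduced into algorithmic information theory a partition function $Z(T)$, with $Z(1)$ equal to Chaitin's $\Omega$, together with free energy, energy, entropy and specific heat. At a computable temperature $T\in(0,1)$ all these numbers have compression rate $T$. We determine their Diophantine behavior. Let $\mathbb K$ be the field generated by the five quantities at all rational temperatures in $(0,1)$. We prove that $\mathbb K$ has infinite transcendence degree, and that any $\theta_0,\dots,\theta_k\in\mathbb K$ which are linearly independent over $\mathbb Q$ satisfy
$$|q_0\theta_0+\dots+q_k\theta_k|\ge c\,|q|^{-k}$$
for some $c>0$ and all nonzero integer vectors $q$. This is best possible apart from the constant. In particular, every irrational element of $\mathbb K$ has bounded partial quotients, whereas $\Omega$ does not. We also prove the best possible transcendence measure, in every degree, for each temperature in $(0,1)$ at which the partition function, free energy, energy or entropy is computable. These temperatures are Tadaki's fixed points on partial randomness. The results hold for every optimal computer. They follow from a criterion, in terms of program-size complexity, for an individual orbit in the space of lattices to be bounded.

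*Key words:* algorithmic randomness, partial randomness, Chaitin $\Omega$ number, thermodynamic quantities, badly approximable numbers, algebraic independence

## 1 Introduction

The program-size complexity $H(s)$ of a binary string $s$ is the length of a shortest program that makes an optimal computer $U$ print $s$. Chaitin [5] showed that the halting probability $\Omega$ of $U$ is random, in the sense that its first $n$ bits have complexity at least $n-O(1)$. This makes $\Omega$ a typical point for Lebesgue measure, and so its arithmetic can be read off from the metric theory of numbers.

Tadaki [18, 19] placed $\Omega$ at the endpoint $T=1$ of the family
$$Z(T)=\sum_{p\in\operatorname{dom}U}2^{-|p|/T}.$$
He regarded $Z(T)$ as a partition function at temperature $T$, and derived from it a free energy $F(T)$, an energy $E(T)$, an entropy $S(T)$ and a specific heat $C(T)$. For computable $T\in(0,1)$, each of these has compression rate $T$. His fixed point theorems [20] add that $T$ itself has compression rate $T$ whenever one of $Z(T),F(T),E(T),S(T)$ is computable.

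These numbers lie in a null set, so the metric theory does not describe them. What kind of numbers are they, and how are they related to one another? The last section of [20] shows that certain pairs and triples of them cannot be computable together. Later work [3, 22] shows that, for computable $T<1$, the binary expansion of $Z(T)$ has no long runs of zeros.

In this paper we show that their arithmetic is extremal. For computable $T\in(0,1)$ and every $D\ge1$, there is $c>0$ such that
$$|P(Z(T))|\ge c\,\operatorname{ht}(P)^{-D}\tag{1}$$
for all nonzero integer polynomials $P$ of degree at most $D$. Here $\operatorname{ht}(P)$ is the largest absolute value of a coefficient. No real number satisfies a bound of better order. The same bound holds for the fixed points just described. The corresponding optimal bound also holds jointly for the partition function at any finite number of distinct computable temperatures in $(0,1)$, and throughout the field generated by the five quantities at rational temperatures in $(0,1)$. At $T=1$ even the case $D=1$ of (1) fails.

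The existence of a real number satisfying (1) for every $D$ is itself recent. Beresnevich [1] treated finitely many $D$ at once, and Beresnevich, Nesharim and Yang [2] treated all $D$, by proving that badly approximable points on nondegenerate analytic curves form a winning set for a variant of Schmidt's game. Winning theorems are now known for nondegenerate analytic manifolds, by Datta and Shao [7], and for weighted matrices, by Wu [23]; see also [24]. These theorems show that certain null sets are large. They do not decide whether a number given in advance belongs to them, which is our problem here.

Our method is an inequality of Liouville type in which program-size complexity takes the place of height. It says that a polynomial which has a short description, given an approximation to our point, cannot be unusually small at that point. For several temperatures the approximation has to be measured by boxes whose sides shrink at different rates, one rate for each temperature. We prove this inequality for Tadaki's numbers, and we prove that it forces orbits of diagonal flows to be bounded.

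Section 2 fixes notation, and Section 3 recalls the results of Tadaki that we need. Section 4 states the main results and proves the general criterion. Section 5 applies the criterion, and Section 6 examines the hypotheses.

## 2 Preliminaries

### 2.1 Basic notation

Logarithms are to base two. Vectors and matrices carry the Euclidean norm $|\cdot|$, and $\lfloor\cdot\rfloor$ acts on each coordinate. We write $x\ll y$ for $x=O(y)$, and $x\asymp y$ for $x\ll y\ll x$. The derivative in the direction $v$ is $\partial_v$, and $e_1,\dots,e_d$ is the standard basis of $\mathbb R^d$.

A polynomial is *computable* if its coefficients are computable reals. A *name* of it is a program which computes these coefficients to any required precision.

A function is *computable analytic at* $\xi\in\mathbb R^d$ if it is real analytic near $\xi$ and computable on a rational box with $\xi$ in its interior. Its partial derivatives are then computable analytic at $\xi$ too, as one sees from difference quotients.

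### 2.2 Algorithmic information theory

A *computer* is a partial recursive function on binary strings with prefix-free domain. A computer $U$ is *optimal* if, for every computer $U'$, each program of $U'$ can be replaced by a program of $U$ with the same output at the cost of $O(1)$ extra bits. We fix an arbitrary optimal $U$ and a recursive enumeration $p_1,p_2,\dots$ of $\operatorname{dom}U$ without repetition.

Finite objects are coded by strings. We write $H(s\mid t)$ for the complexity of $s$ when $t$ is supplied as an auxiliary input. The complexity of a computable polynomial, or of a matrix of them, is the least complexity of a name. We use the following standard facts [8].

- A partial recursive function raises complexity by at most $O(1)$.
- $H(s,t)\le H(t)+H(s\mid t)+O(1)$, and likewise in the presence of a further condition.
- $H(n)\le2\log(|n|+2)+O(1)$ for integers $n$.
- (Kraft–Chaitin.) If an r.e. list of pairs $(s_i,\ell_i)$ satisfies $\sum2^{-\ell_i}\le1$, then $H(s_i)\le\ell_i+O(1)$.

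Let $x_n$ be the first $n$ bits of the fractional part of a real $x$. Then $x$ is *weakly Chaitin $T$-random* if $H(x_n)\ge Tn-O(1)$, and *$T$-compressible* if $H(x_n)\le Tn+o(n)$. It is *strictly Chaitin $T$-random* if $H(x_n)=Tn+O(1)$.

### 2.3 Diophantine approximation

A vector $y\in\mathbb R^k$ is *badly approximable* if there is $c>0$ with
$$|q_0+q_1y_1+\dots+q_ky_k|\ge c\,|q|^{-k}$$
for all nonzero $q\in\mathbb Z^{k+1}$. By Dirichlet's theorem, for every $y$ the left side is $O(|q|^{-k})$ for infinitely many $q$. A real number is badly approximable exactly when it is irrational and its continued fraction has bounded partial quotients. Such numbers form a null set [16].

More generally, let $r_1,\dots,r_{m_1}$ and $s_1,\dots,s_{m_2}$ be positive *weights* with $\sum r_i=\sum s_j=1$. An $m_1\times m_2$ matrix $\Theta$ is *$(r,s)$-badly approximable* if
$$\max_i|(\Theta q+q')_i|^{1/r_i}\cdot\max_j|q_j|^{1/s_j}$$
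is bounded away from zero for $q'\in\mathbb Z^{m_1}$ and nonzero $q\in\mathbb Z^{m_2}$. The previous notion is the case of one row and equal weights. Put $m=m_1+m_2$ and
$$u(\Theta)=\begin{pmatrix}I&\Theta\\0&I\end{pmatrix},\qquad a_t=\operatorname{diag}(2^{r_1t},\dots,2^{r_{m_1}t},2^{-s_1t},\dots,2^{-s_{m_2}t}).\tag{2}$$
A family of lattices of covolume one is *bounded* if the lengths of their nonzero vectors have a common positive lower bound. By Dani [6] and Kleinbock [9, Theorem 2.5], $\Theta$ is $(r,s)$-badly approximable if and only if $\{a_tu(\Theta)\mathbb Z^m:t\ge0\}$ is bounded.

We also use Minkowski's theorems [4] in the following form. A lattice of fixed rank has a basis for which the product of the lengths is comparable to the covolume.

## 3 The previous results

For $T\in(0,1)$ and $j\in\mathbb N$, put
$$Z^{[j]}(T)=\sum_{i\ge1}|p_i|^j\,2^{-|p_i|/T}.$$
These series converge. Up to constant factors they are the derivatives of $Z=Z^{[0]}$ with respect to $1/T$.

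**Definition 3.1 (thermodynamic quantities [19]).**
$$F=-T\log Z,\qquad E=\frac{Z^{[1]}}Z,\qquad S=\frac{E-F}T,\qquad C=\frac{\ln2}{T^2}\Bigl(\frac{Z^{[2]}}Z-E^2\Bigr).$$
The functions $Z_k,F_k,E_k,S_k$ are defined in the same way, with the sums restricted to $i\le k$.

**Theorem 3.2 ([18, 19, 20]).** Let $T\in(0,1)$.

1. If $T$ is computable, then $Z(T),F(T),E(T),S(T),C(T)$ are weakly Chaitin $T$-random and $T$-compressible.
2. If one of $Z(T),F(T),E(T),S(T)$ is computable, then $T$ is weakly Chaitin $T$-random and $T$-compressible.

For computable $T\in(0,1)$, the number $Z(T)$ is in fact strictly Chaitin $T$-random [3, 21].

From this earlier work our proofs need only the following analytic facts. They are contained in Theorem 4.4, Lemma 4.5, Section 5 and Appendix A of [20].

**Theorem 3.3 ([20]).** Let $\Phi$ be one of $Z,-F,E,S$, and let $\Phi_k$ be its truncation. Put $j=0$ in the first two cases and $j=1$ in the last two.

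1. $\Phi_k\to\Phi$ and $\Phi_k'\to\Phi'$ locally uniformly on $(0,1)$, and $\Phi'>0$.
2. For each $T\in(0,1)$ and all large $k$, the difference $\Phi_k(T)-\Phi_{k-1}(T)$ is positive and $\asymp|p_k|^j2^{-|p_k|/T}$.

## 4 The main results

Call $\xi\in\mathbb R^d$ *totally badly approximable* if $(f_1(\xi),\dots,f_k(\xi))$ is badly approximable whenever $f_1,\dots,f_k$ are computable analytic at $\xi$ and the germs $1,f_1,\dots,f_k$ are linearly independent over $\mathbb R$.

Taking the $f_i$ to be monomials, we see that for such a point and every $D$ there is $c>0$ with
$$|P(\xi)|\ge c\,\operatorname{ht}(P)^{1-\binom{d+D}{d}}$$
for all nonzero integer polynomials $P$ of total degree at most $D$. For $d=1$ this is the bound (1).

Call $\xi\in\mathbb R^d$ a *thermodynamic point* if its coordinates are the numbers $Z^{[j]}(T)$ for $d$ distinct pairs $(j,T)$, where each $T$ is computable and lies in $(0,1)$.

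**Theorem 4.1 (thermodynamic points).** Every thermodynamic point is totally badly approximable.

**Theorem 4.2 (the field of thermodynamic quantities).** Let $\mathbb K$ be the field generated by $Z(T),F(T),E(T),S(T),C(T)$ for all rational $T\in(0,1)$.

1. The numbers $Z(T),F(T),E(T),C(T)$, for all rational $T\in(0,1)$, are algebraically independent over $\mathbb Q$ and generate $\mathbb K$.
2. If $\theta_0,\dots,\theta_k\in\mathbb K$ are linearly independent over $\mathbb Q$, then there is $c>0$ such that $|\sum q_i\theta_i|\ge c|q|^{-k}$ for all nonzero $q\in\mathbb Z^{k+1}$.

**Theorem 4.3 (fixed points).** Let $T\in(0,1)$.

1. If one of $Z(T),F(T),E(T),S(T)$ is computable, then $T$ is totally badly approximable.
2. Every strictly Chaitin $T$-random real is totally badly approximable.

**Theorem 4.4 (weights).** If the entries of a matrix form a thermodynamic point, then the matrix is $(r,s)$-badly approximable for all computable positive weights $r,s$.

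In the rest of this section we prove a general criterion, Theorem 4.10. The four theorems are derived from it in Section 5.

### 4.1 Evasive points

A *scale matrix* is a computable real $d\times d$ matrix $A$ whose eigenvalues all lie in $(0,1)$. We fix rationals $\alpha\in(0,1]$ and $\alpha'>0$ with $|A^n|\ll2^{-\alpha n}$ and $|A^{-n}|\ll2^{\alpha'n}$. Given $\xi\in\mathbb R^d$, put
$$B_n=\xi+A^n[-1,1]^d,\qquad\|f\|_n=\sup_{B_n}|f|,$$
$$\sigma_n=(n,\lfloor A^{-n}\xi\rfloor),\qquad H_n(\cdot)=H(\cdot\mid\sigma_n)+1.$$
We call $n$ the *level*. The finite object $\sigma_n$ determines the approximation $\xi(n)=A^n\lfloor A^{-n}\xi\rfloor\in B_n$. Note that $\sigma_n$ can be recovered from $\sigma_{n+j}$, $j$ and $O(1)$ further bits. Boxes of this shape also occur in the modified Schmidt games of [12].

**Definition 4.5.** The point $\xi$ is *evasive for $A$* if there is $c$ such that
$$|P(\xi)|\ge2^{-cH_n(P)}\|P\|_n\tag{3}$$
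for all large $n$ and all computable polynomials $P$ of degree at most one. It is *evasive* if it is evasive for some scale matrix.

The idea that steadily growing complexity forces the avoidance of simply described patterns comes from Levin's lemma on forbidden substrings; see [14], and also [3].

Substitute $y=\xi+A^nv$ and use the equivalence of norms on a finite-dimensional space. For polynomials of bounded degree this gives the following facts, uniformly in $n$.

- **(P1)** $\|PQ\|_n\asymp\|P\|_n\|Q\|_n$ and $\|P\|_{n+1}\asymp\|P\|_n$.
- **(P2)** $|\partial_{A^nv}P(\xi)|\ll|v|\,\|P\|_n$, and $|P(y)-P(\xi)|\ll2^{-\alpha j}\|P\|_n$ for $y\in B_{n+j}$.
- **(P3)** If $P\ne0$, then $\|P\|_n$ can be computed within a bounded factor from $\sigma_n$ and a name of $P$.

**Lemma 4.6.** Let $\xi$ be evasive for $A$. For every $D$ there is $c$ such that (3) holds for all large $n$ and all computable polynomials of degree at most $D$.

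*Proof.* We use induction on $D$. Let $q=H_n(P)$ and $j=c_1q$, where $c_1$ is a large integer. Put $P_i=\partial_{A^{n+j}e_i}P$ and $\nu=\max_i|P_i(\xi)|$.

Each $P_i$ has degree at most $D-1$, and $H_n(P_i)\ll q+\log j$. The induction hypothesis therefore gives
$$\|P_i\|_n\le2^{O(q+\log j)}\nu.\tag{4}$$
By (P2), $|P_i(y)-P_i(\xi)|\le\eta\nu$ on $B_{n+j}$, where $\eta=2^{-\alpha j+O(q+\log j)}$. The implied constants do not depend on $c_1$.

Let $L$ be the first-order Taylor polynomial of $P$ at $\xi(n+j)$. Then
$$|P(\xi)-L(\xi)|\le2d\eta\nu,\qquad\|L\|_{n+j}\ge(1-\eta)\nu,\qquad H_{n+j}(L)\ll q+\log j.$$
For large $c_1$, evasiveness at level $n+j$ gives $|L(\xi)|\ge2^{-O(q+\log j)}\nu\ge4d\eta\nu$. Fix such a $c_1$. Then $|P(\xi)|\ge2^{-O(q)}\nu$. By the mean value theorem and (4),
$$\|P\|_n\ll|P(\xi)|+2^{\alpha'j}\max_i\|P_i\|_n\le2^{O(q)}|P(\xi)|.\qquad\square$$

**Lemma 4.7.** If $\xi$ is evasive, $f$ is computable analytic at $\xi$, and $f(\xi)=0$, then $f$ vanishes identically near $\xi$.

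*Proof.* Otherwise, after replacing $f$ by a suitable partial derivative, we have $f(\xi)=0$ and $\nabla f(\xi)\neq0$. Choose $D$ with $\alpha D>\alpha'$, and let $P$ be the Taylor polynomial of $f$ of degree $D$ at $\xi(n)$. Then $H_n(P)=O(1)$ and $|P(\xi)|\ll2^{-\alpha Dn}$. Since $\nabla P(\xi)\to\nabla f(\xi)$ as $n\to\infty$, (P2) gives $\|P\|_n\gg2^{-\alpha'n}$. This contradicts Lemma 4.6. $\square$

### 4.2 Short vectors at an evasive point

The next lemma is a version, for an individual point, of the non-divergence theorem of Kleinbock and Margulis [10]. As in de Saxcé's treatment of that theorem [15], the main tool is the submodularity of covolumes. We use it to show that a certain subspace is unique, and therefore has a short description.

**Lemma 4.8.** Let $\xi$ be evasive for $A$, and fix $D,N,N'$. There is $c$ with the following property. Let $M(y)$ be an $N'\times N$ matrix of computable polynomials of degree at most $D$, with $M(\xi)$ injective. Let $q\ge1$, $\mu$ and $n_0\le n_1$ be integers, with $n_0$ large. Suppose that

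- (a) $H_n(M,\mu)\le q$ for $n_0\le n\le n_1$;
- (b) some nonzero $z\in\mathbb Z^N$ satisfies $|M(y)z|\le2^{\mu-cq}$ for all $y\in B_{n_1}$.

Then there is a nonzero rational subspace $V\subset\mathbb R^N$ such that $M(y)(V\cap\mathbb Z^N)$ has covolume at most $2^{\mu\dim V}$ for all $y\in B_{n_0}$.

*Proof.* For a rational subspace $V$, let $P_V(y)$ be the Gram determinant of the image under $M(y)$ of a basis of $V\cap\mathbb Z^N$. This is the square of the covolume in question, and it is a nonzero polynomial of degree at most $2ND$. Put $P_{\{0\}}=1$.

Submodularity of covolumes is the inequality $P_{V\cap V'}P_{V+V'}\le P_VP_{V'}$. It holds wherever $M(y)$ is injective, and hence everywhere by continuity.

Let $\Delta=c_1q$, where $c_1$ is a large integer. For $\dim V=k$ define the *excess*
$$\operatorname{ex}_n(V)=\tfrac12\log\|P_V\|_n-\mu k+\Delta k(2N-k).$$
If $V\neq V'$ have the same dimension, then (P1) and the concavity of $k(2N-k)$ give
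$$\operatorname{ex}_n(V\cap V')+\operatorname{ex}_n(V+V')\le\operatorname{ex}_n(V)+\operatorname{ex}_n(V')-2\Delta+O(1).\tag{5}$$

Suppose that the conclusion fails. Then $\operatorname{ex}_{n_0}(V)>\Delta$ for all $V\ne\{0\}$. With $c=2Nc_1$, condition (b) gives $\operatorname{ex}_{n_1}(\mathbb Rz)<0$. Let $n'$ be the first level after $n_0$ at which some subspace has negative excess, and fix such a subspace $V$. Let $n$ be the last level in $[n_0,n')$ with $\operatorname{ex}_n(V)\ge\Delta/2$. By (P1),
$$\operatorname{ex}_n(V)\le\Delta/2+O(1).$$
All excesses at level $n$ are nonnegative. So (5) shows that every other subspace $V'$ of the same dimension has
$$\operatorname{ex}_n(V')\ge3\Delta/2-O(1).$$

By (P3), if $c_1$ is large we can find $V$ by a search, given $\sigma_n$, a name of $M$, $\mu$, $\Delta$ and $\dim V$. Thus $H_n(P_V)\ll q+\log\Delta$, and Lemma 4.6 gives
$$P_V(\xi)\ge2^{-O(q+\log\Delta)}\|P_V\|_n.$$
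On the other hand, the choice of $n$ and $n'$ gives $P_V(\xi)\le\|P_V\|_{n'}\le2^{-\Delta}\|P_V\|_n$. For large $c_1$ these two bounds are incompatible. $\square$

### 4.3 Bounded orbits

Let $m\ge2$. Let $\mathfrak g$ be the Lie algebra of real $m\times m$ matrices of trace zero, let $\mathfrak g_{\mathbb Z}$ be its lattice of integer matrices, and put $N=m^2-1$. The algebra $\mathfrak g$ is simple. The form $\langle X,X'\rangle=\operatorname{tr}(XX')$ is nondegenerate on it and satisfies
$$\langle[X_0,X_1],X_2\rangle=\langle X_0,[X_1,X_2]\rangle.$$

The group $\mathrm{SL}_m(\mathbb R)$ acts on $\mathfrak g$ by $g\cdot X=gXg^{-1}$, and hence on its exterior powers. A *Plücker vector* will mean the exterior product of a basis of a subspace $V$ with $\{0\}\ne V\ne\mathfrak g$.

Let $a_t=\operatorname{diag}(2^{\lambda_1t},\dots,2^{\lambda_mt})$, where the $\lambda_i$ are computable and have sum zero. In each exterior power, let $\pi_+$ be the orthogonal projection onto the sum of the eigenspaces of $a_1$ with eigenvalue greater than one.

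**Definition 4.9.** An analytic map $\varphi$ from a neighborhood of $\xi$ to $\mathrm{SL}_m(\mathbb R)$ is *expanding* if there is no Plücker vector $\mathbf v$ for which $\pi_+(\varphi(y)\cdot\mathbf v)$ vanishes identically near $\xi$.

**Theorem 4.10.** Let $\xi$ be evasive. Let $\varphi$ be expanding, with entries that are computable analytic at $\xi$. Then $\{a_t\varphi(\xi)\mathbb Z^m:t\ge0\}$ is bounded.

The proof introduces an auxiliary parameter $l$ and traces an obstruction at $l$ back to one at a larger value of $l$. This scheme is taken from Beresnevich, Nesharim and Yang [2]. The use of almost invariant rational subspaces of $\mathfrak g$ is in the spirit of the effective avoidance principle of [13].

*Proof.* Put $g_t(y)=a_t\varphi(y)$. It suffices to consider large integers $t$. The variable $y$ ranges over a small fixed ball about $\xi$.

*Step 1: the level attached to a time.* Consider the matrices
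$$Y_{t,n,i}(y)=(\partial_{A^ne_i}g_t)(y)\,g_t(y)^{-1}\in\mathfrak g.$$
Fix $i$ and a position in the matrix. By the Jordan decomposition of $A$, the corresponding entry is a finite sum
$$2^{\lambda t}\sum_{\gamma,h}n^h2^{-\gamma n}f_{\gamma,h}(y).$$
Here $\lambda$ is a difference of two of the $\lambda_j$, each $\gamma$ is positive, each $h$ is a natural number, and the $f_{\gamma,h}$ are computable analytic at $\xi$.

Discard the entries in which every $f_{\gamma,h}$ vanishes identically. In each remaining entry, take the term that dominates as $n\to\infty$ among those with $f_{\gamma,h}\not\equiv0$. By Lemma 4.7 its coefficient is nonzero at $\xi$. Hence, for large $n$, the entry has absolute value $\asymp2^{\lambda t}n^h2^{-\gamma n}$, and its derivatives of any fixed order are $O(2^{\lambda t}n^h2^{-\gamma n})$.

Some remaining entry has $\lambda>0$. Indeed, otherwise $g_t(y)g_t(\xi)^{-1}$ would be bounded uniformly in $t\ge0$. Then $g_t(y)\cdot X$ would be bounded for $X=\varphi(\xi)^{-1}\cdot X_0$, with $X_0\neq0$ diagonal. This is impossible because $\varphi$ is expanding.

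Define
$$n_*=\Bigl\lceil\max\frac{\lambda t+h\log t}{\gamma}\Bigr\rceil,$$
where the maximum is over the remaining entries with $\lambda>0$. Then $n_*\asymp t$, and $t$ can be recovered from $n_*$ and $O(1)$ further bits. All the matrices $Y_{t,n_*,i}$ are $O(1)$, and so are their derivatives of any fixed order. For an index $i$ at which the maximum is attained, the matrix $Y=Y_{t,n_*,i}$ satisfies $|Y(y)|\asymp1$.

*Step 2: the constants.* Fix an integer $K$ such that, for large $t$, we have $n_*\le Kt$, and $a_t$ and $g_t(y)^{\pm1}$ act on $\mathfrak g$ with operator norm at most $2^{Kt}$.

The unit Plücker vectors form a compact set. Since $\varphi$ is expanding, there is therefore $D_0$ such that, for each of them, some derivative of $\pi_+(\varphi(y)\cdot\mathbf v)$ at $\xi$ of order at most $D_0$ has norm $\gg1$. By Taylor's theorem, the supremum of this function on a ball of small radius $\rho$ about $\xi$ is $\gg\rho^{D_0}$. The box $B_n$ contains such a ball with $\rho\gg2^{-\alpha'n}$, and $a_t$ expands the image of $\pi_+$ exponentially. So there are rationals $\kappa,\delta>0$ such that, for large $t$, we have $\delta t\le n_*$ and
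$$\sup_{y\in B_{\lfloor\delta t\rfloor}}|g_t(y)\cdot\mathbf v|\ge2^{\kappa t}|\mathbf v|\quad\text{for all Plücker vectors }\mathbf v.\tag{6}$$

Fix an integer $D$ and a rational $\varepsilon>0$ with
$$\alpha\delta D>3NK,\qquad2\varepsilon N<1,\qquad2\varepsilon NK<\kappa.$$
Step 4 produces a constant $c_2\ge1$ that depends only on $m$. Fix an integer $R$ with $\alpha R\ge c_2+\lceil c_2/\varepsilon\rceil$. Finally, let $l_0\ge R$ be a large integer that does not depend on $t$.

Write $g=g_t(\xi)$. Call an integer $l$ *resonant* if some nonzero $X\in\mathfrak g_{\mathbb Z}$ satisfies
$$|g\cdot X|\le2^{\varepsilon l},\qquad|\langle Y(\xi),g\cdot X\rangle|\le2^{-l}.\tag{7}$$
We claim that no integer in $[l_0,Kt]$ is resonant. Suppose otherwise, and let $l$ be the largest one. Then
$$|g\cdot X|\ge2^{-2l}\quad\text{for all nonzero }X\in\mathfrak g_{\mathbb Z}.\tag{8}$$
If $l=Kt$, this follows from the choice of $K$. If $l<Kt$, a shorter vector would make $l+1$ resonant.

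*Step 3: a resonance gives a subspace that is small on a large box.* Define a linear map $M(y)\colon\mathfrak g\to\mathfrak g\oplus\mathbb R$ by
$$M(y)X=\bigl(g_t(y)\cdot X,\ 2^l\langle Y(y),g_t(y)\cdot X\rangle\bigr).$$
Identify $\mathfrak g_{\mathbb Z}$ with $\mathbb Z^N$ by a fixed basis, and put
$$n_0=\max(n_*-Rl,\lfloor\delta t\rfloor),\qquad n_1=n_*+Rl,\qquad\mu=\lceil2\varepsilon l\rceil.$$

We first replace $M$ by a polynomial. Let $\xi'$ be $\xi$ truncated to $\lfloor\alpha\delta t\rfloor$ binary places, and let $\widehat M$ be the Taylor polynomial of $M$ of degree $D$ at $\xi'$. For $n\ge n_0$, the box $B_n$ lies within $O(2^{-\alpha\delta t})$ of $\xi'$. The derivatives of $M$ of order $D+1$ are $O(2^{2Kt})$, so $|M-\widehat M|=o(2^{-Kt})$ on these boxes. Since $|M(y)X|\ge2^{-Kt}|X|$, the norms $|\widehat M(y)X|$ and $|M(y)X|$ agree there within a factor of two.

We check the hypotheses of Lemma 4.8 for $\widehat M$. Let $n_0\le n\le n_1$, so that $|n-n_*|\le Rl\le l^2$. Given $\sigma_n$, the numbers $l$ and $n_*$ can be specified with $O(\log l)$ bits. Then $t$, $i$ and $\xi'$ need only $O(1)$ further bits. So (a) holds with $q=O(\log l)$.

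If $y\in B_{n_1}$, then $y-\xi=A^{n_*}v$ with $|v|\ll2^{-\alpha Rl}\le2^{-l}$. The bounds of Step 1, integrated along the segment from $\xi$ to $y$, give
$$g_t(y)g^{-1}=I+O(2^{-l}),\qquad Y(y)=Y(\xi)+O(2^{-l}).$$
Thus the vector $X$ in (7) satisfies $|M(y)X|\ll2^{\varepsilon l}$ on $B_{n_1}$. This gives (b) when $l_0$ is large.

We obtain a nonzero rational subspace $V\subset\mathfrak g$ such that $M(y)(V\cap\mathfrak g_{\mathbb Z})$ has covolume $O(2^{2\varepsilon Nl})$ on $B_{n_0}$. The lattice $M(y)\mathfrak g_{\mathbb Z}$ has covolume $\asymp2^l$, because conjugation preserves volume and $|Y(y)|\asymp1$. Hence $V\ne\mathfrak g$.

Let $\mathbf v$ be the exterior product of a basis of $V\cap\mathfrak g_{\mathbb Z}$, and put $f(y)=g_t(y)\cdot\mathbf v$. Dropping the last coordinate of $M$ does not increase covolumes, so
$$\sup_{B_{n_0}}|f|\ll2^{2\varepsilon Nl}.\tag{9}$$
Now $|\mathbf v|\ge1$, $l\le Kt$ and $2\varepsilon NK<\kappa$. So (6) and (9) rule out $n_0=\lfloor\delta t\rfloor$. Therefore
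$$n_0=n_*-Rl\quad\text{and}\quad Rl\le n_*\le Kt.\tag{10}$$

*Step 4: the subspace gives a larger resonance.* In this step the constants in exponents $O(l)$ depend only on $m$. Other multiplicative constants are absorbed by taking $l_0$ large. In particular, (9) gives $|f|\le2^l$ on $B_{n_0}$.

The derivatives of $f$ of order $D+1$ are $O(2^{NKt}|\mathbf v|)$, while $|f(\xi)|\ge2^{-NKt}|\mathbf v|$. So on $B_{n_0}$ the function $f$ differs from its Taylor polynomial of degree $D$ at $\xi$ by at most $|f(\xi)|$. Apply (P2) to this polynomial in the direction $A^{n_*}e_i=A^{n_0}(A^{Rl}e_i)$. We get
$$|\partial_{A^{n_*}e_i}f(\xi)|\ll2^{l-\alpha Rl}.$$

This derivative is the image of $f(\xi)$ under the derivation induced by $X\mapsto[Y(\xi),X]$. Write $f(\xi)$ using an orthonormal basis of $g\cdot V$. The part of the derivative orthogonal to $f(\xi)$ then has length $|f(\xi)|$ times the Hilbert–Schmidt norm of the induced map $g\cdot V\to\mathfrak g/(g\cdot V)$. By (8) and Minkowski's theorem, $|f(\xi)|\gg2^{-2Nl}$. Hence
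$$\operatorname{dist}\bigl([Y(\xi),X],\,g\cdot V\bigr)\le2^{O(l)-\alpha Rl}|X|\quad\text{for }X\in g\cdot V.\tag{11}$$

The lattices $g\cdot\mathfrak g_{\mathbb Z}$ and $g\cdot(V\cap\mathfrak g_{\mathbb Z})$ have covolume at most $2^l$. By (8) and Minkowski's theorem, each has a basis of vectors of length at most $2^{O(l)}$. In terms of the first basis, the vectors of the second have integer coordinates of size at most $2^{O(l)}$. The matrix of the form $\langle\cdot,\cdot\rangle$ in the first basis also has integer entries of size at most $2^{O(l)}$. Let $V^\perp$ be the annihilator of $V$ for this form. By Cramer's rule, $V^\perp$ is spanned, as $V$ is, by elements $X\in\mathfrak g_{\mathbb Z}$ with $|g\cdot X|\le2^{O(l)}$.

If $[V,V^\perp]=\{0\}$, then $\langle[\mathfrak g,V],V^\perp\rangle=0$, and so $V$ is an ideal. This is impossible because $\mathfrak g$ is simple. We can therefore choose $X_1\in V$ and $X_2\in V^\perp$ from these spanning sets so that $X=[X_1,X_2]$ is a nonzero element of $\mathfrak g_{\mathbb Z}$. We have
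$$\langle Y(\xi),g\cdot X\rangle=\langle[Y(\xi),g\cdot X_1],\,g\cdot X_2\rangle,$$
and $g\cdot X_2$ annihilates $g\cdot V$. By (11) there is $c_2\ge1$, depending only on $m$, with
$$|g\cdot X|\le2^{c_2l},\qquad|\langle Y(\xi),g\cdot X\rangle|\le2^{(c_2-\alpha R)l}.$$
By the choice of $R$, the integer $l'=\lceil c_2/\varepsilon\rceil l$ is resonant. By (10), $l<l'\le Rl\le Kt$. This contradicts the maximality of $l$ and proves the claim.

*Step 5: conclusion.* For large $t$ the integer $l_0$ is not resonant. Since $|Y(\xi)|\ll1$, it follows that $|g\cdot X|\gg1$ for all nonzero $X\in\mathfrak g_{\mathbb Z}$, uniformly in $t$.

Let $z\in\mathbb Z^m$ be primitive with $|gz|\le1$. The vectors of the dual lattice of $g\mathbb Z^m$ that are orthogonal to $gz$ form a lattice of rank $m-1$ and covolume $|gz|$. So there is a nonzero $z'\in\mathbb Z^m$ orthogonal to $z$ with $|(g^{-1})^\top z'|\ll1$. The matrix $X=zz'^\top$ lies in $\mathfrak g_{\mathbb Z}$, and $|g\cdot X|\ll|gz|$. Hence $|gz|\gg1$. $\square$

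## 5 The proofs of the main results

It remains to show that our points are evasive and that the relevant maps are expanding.

### 5.1 Late halting programs

The following counting facts are of a standard kind; compare [8, 21].

**Lemma 5.1.** There is a nondecreasing unbounded sequence $k_n$, defined for large $n$, such that:

1. $H(n,k_n)\le n+O(1)$;
2. $|p_i|>n$ for all $i>k_n$;
3. for each $\gamma>1$, the number of $i>k_n$ with $|p_i|=n+j$ is $O(2^{\gamma j})$, uniformly in $n$ and $j\ge1$.

Moreover, for all $k$ and $n$:

4. if $|p_i|>n$ for all $i>k$, then $H(k)\ge n-O(1)$.

*Proof.* Choose $c_0\in\mathbb N$ with $H(i)\le|p_i|+c_0$ for all $i$. Let $k_n$ be the largest $k$ with $H(k)\le n+c_0$. Then (2) is immediate. For (1), use the computer that sends $p0^j1$ to $(|p|+j-c_0,U(p))$.

For (3), consider each $h\ge1$ and each length $\ell$. Whenever the number of enumerated programs of length $\ell$ reaches a multiple of $2^h$, request a description of length $\ell-h+\lceil2\log h\rceil+1$ for the current index. The total weight of these requests is at most $\sum_h\Omega/(2h^2)<1$, so the Kraft–Chaitin theorem applies.

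Suppose that at least $2^h$ programs of length $n+j$ have index above $k_n$. Then one of these indices $k$ receives a request with this $h$, and so
$$n+c_0<H(k)\le n+j-h+2\log h+O(1).$$
Thus $h\le\gamma j+O(1)$, which proves (3).

For (4), note that from $k$ we can compute a string outside $\{U(p_i):i\le k\}$. Its complexity exceeds $n$. $\square$

### 5.2 Thermodynamic points

We use the classical consequence of Rolle's theorem that a nonzero function $\sum Q_i(x)2^{-b_ix}$, with distinct real $b_i$ and real polynomials $Q_i$, has fewer than $\sum(\deg Q_i+1)$ real zeros.

**Theorem 5.2.** Let $T_1,\dots,T_e\in(0,1)$ be distinct and computable, and let $s\ge1$. Then the point $\xi=(Z^{[h]}(T_a))_{1\le a\le e,\ 0\le h<s}$ is evasive.

*Proof.* Put $d=es$ and $w(x)=(x^h2^{-x/T_a})_{a,h}\in\mathbb R^d$. Then $\xi$ is the limit of the computable sequence
$$\xi^{(k)}=\sum_{i\le k}w(|p_i|).$$
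By the binomial theorem, $w(x+1)=Aw(x)$ for a scale matrix $A$ with eigenvalues $2^{-1/T_a}$. By the bound on zeros, $w(0),\dots,w(d-1)$ is a basis of $\mathbb R^d$. Fix $1<\gamma<\beta<\min_a1/T_a$, so that $|w(j)|\ll2^{-\beta j}$ for $j\ge0$.

Let $P$ be a nonconstant computable polynomial of degree one, and let $n$ be large. Put $q=H_n(P)$ and $\nu=|(A^n)^\top\nabla P|$. Since $\|P\|_n\ll|P(\xi)|+\nu$, it suffices to prove
$$|P(\xi)|\ge2^{-O(q)}\nu.$$

A program of length $n+j$ changes $P(\xi^{(k)})/\nu$ by $\psi(j)$, where
$$\psi(x)=\nu^{-1}(\nabla P)^\top w(n+x)=b^\top w(x)$$
for a unit vector $b$. These changes may have either sign. We first find a long range of lengths in which they cannot cancel.

We have $|\psi(j)|\ll2^{-\beta j}$. Since $w(0),\dots,w(d-1)$ is a basis, we also have
$$\max_{0\le h<d}|\psi(j+h)|\gg|(A^j)^\top b|\gg2^{-\alpha'j}.\tag{12}$$
Fix an integer $\tau$ larger than $\alpha'$ and than every $1/T_a$. Fix an integer $R\ge2$ with $(\beta-\gamma)R>2\tau$. Let $c_1$ be a large integer, and consider the $2d+1$ disjoint intervals
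$$[J,RJ],\qquad J=c_1q(R+1)^h,\quad0\le h\le2d.$$
Each of the two functions $\psi(x)\pm2^{-\tau x}$ has at most $d$ real zeros. So on one of these intervals neither of them vanishes. Fix the corresponding $J$. By (12), $|\psi(x)|>2^{-\tau x}$ at some point of the interval. Consequently,
$$\psi\text{ has constant sign and }|\psi(x)|>2^{-\tau x}\text{ on }[J,RJ].\tag{13}$$

Put $j_i=|p_i|-n$ and $\eta=2^{-2\tau J}/3$. By Lemma 5.1(3), if $c_1$ is large then
$$\sum_{i>k_n,\ j_i>RJ}|\psi(j_i)|\le O\bigl(2^{-(\beta-\gamma)RJ}\bigr)<\eta.\tag{14}$$

Suppose that $|P(\xi)|<\eta\nu$. Given $n$, $J$, $k_{n+J}$ and a name of $P$, we can search for $k\ge k_{n+J}$ with $|P(\xi^{(k)})|<\eta\nu$. For the $k$ that is found,
$$\Bigl|\sum_{i>k}\psi(j_i)\Bigr|<2\eta.$$
Every $i>k$ has $j_i>J$. By (13) and (14), the absolute values of the terms with $j_i\le RJ$ have sum less than $3\eta=2^{-2\tau J}$. By (13) again, no term has $j_i\le2J$. Lemma 5.1(4) now gives
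$$H(k)\ge n+2J-O(1).$$

We next bound $H(k)$ from above. By Lemma 5.1(3),
$$A^{-n}\bigl(\xi-\xi^{(k_{n+J})}\bigr)=\sum_{i>k_{n+J}}w(j_i)=O(1).$$
So $(n+J,k_{n+J})$ and $J$ determine $\sigma_n$ up to $O(1)$ bits. A further $q$ bits give a name of $P$. By Lemma 5.1(1),
$$H(k)\le n+J+2\log J+q+O(1).$$
Since $J\ge c_1q$, the two bounds conflict for large $c_1$. Thus $|P(\xi)|\ge\eta\nu\ge2^{-O(q)}\nu$. $\square$

### 5.3 Expanding maps

The next lemma is known in substance. Part 1 is due to Shah [17], and part 2 to Kleinbock and Weiss [11]. We include short proofs.

**Lemma 5.3.** Let $a_t$ be as in (2).

1. Let $m_1=1$, $m_2=k$, and let the weights $s_j$ be equal. If the analytic germs $1,f_1,\dots,f_k$ are linearly independent over $\mathbb R$, then $\varphi=u(f_1,\dots,f_k)$ is expanding.
2. For any positive weights, if $\Theta(y)$ is a linear map onto the space of $m_1\times m_2$ matrices, then $\varphi=u\circ\Theta$ is expanding.

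*Proof.* Since $\mathfrak g$ is simple, no Plücker vector is annihilated by all of $\mathfrak g$. So it suffices to show that if $\pi_+(\varphi(y)\cdot\mathbf v)$ vanishes identically, then $\mathfrak g$ annihilates $\mathbf v$. We write $E_{ij}$ for the matrix units.

(1) Let $h\in\mathrm{SL}_m(\mathbb R)$ have first row $(*,0,\dots,0)$. Then $a_tha_{-t}$ is bounded for $t\ge0$, so $h$ preserves $\ker\pi_+$. Hence $\pi_+(g\cdot\mathbf v)=0$ whenever the first row of $g\in\mathrm{SL}_m(\mathbb R)$ is proportional to a row $(1,f_1(y),\dots,f_k(y))$.

By analyticity and linear independence, these rows are not contained in finitely many hyperplanes. So we can choose $m+1$ of them such that any $m$ are linearly independent.

Let $g\in\mathrm{SL}_m(\mathbb R)$ have rows proportional to $m$ of the chosen rows. A signed permutation matrix can bring any row of $g$ to the top. Therefore every weight of the diagonal subalgebra that occurs in $g\cdot\mathbf v$ is nonpositive on each matrix $E_{ii}-I/m$. These matrices have sum zero and span the diagonal subalgebra, so every such weight is zero. Thus $\mathbf v$ is annihilated by every element of $\mathfrak g$ that has these $m$ rows as left eigenvectors.

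Choose coordinates in which the $m+1$ rows are proportional to the standard basis vectors and to $(1,\dots,1)$. The annihilator of $\mathbf v$ is a subalgebra containing the diagonal subalgebra. It is therefore spanned by the diagonal subalgebra and some of the $E_{ij}$. It also contains $\sum_jE_{ij}-I/m$ for each $i$. Hence it is $\mathfrak g$.

(2) The function $\pi_+(u(\Theta)\cdot\mathbf v)$ is polynomial in $\Theta$, so it vanishes for all $\Theta$. By complete reducibility, we may subtract the invariant part of $\mathbf v$ and work in a subrepresentation without nonzero invariant vectors. We must then show that $\mathbf v=0$.

Otherwise, by Engel's theorem, the span of the vectors $u(\Theta)\cdot\mathbf v$ contains a nonzero vector $\mathbf v'\in\ker\pi_+$ fixed by all $u(\Theta)$. Its weight components have the same two properties, so we may assume that it has a single weight $(\chi_1,\dots,\chi_m)$.

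For $i\le m_1<j$, the matrix $E_{ij}$ annihilates $\mathbf v'$. By the representation theory of $\mathfrak{sl}_2$, we have $\chi_i\ge\chi_j$, with equality only if $E_{ji}$ also annihilates $\mathbf v'$. Since $\pi_+\mathbf v'=0$,
$$\sum_{i,j}r_is_j(\chi_i-\chi_{m_1+j})\le0.$$
So equality holds for all the pairs. These $E_{ij}$ and $E_{ji}$ generate $\mathfrak g$, and hence $\mathbf v'$ is invariant. This is a contradiction. $\square$

Theorem 4.10, Lemma 5.3(1) and the correspondence in Section 2.3 together give the following.

**Theorem 5.4.** Every evasive point is totally badly approximable. $\square$

### 5.4 The proofs of Theorems 4.1, 4.2 and 4.4

Every thermodynamic point is a coordinate projection of a point of the form in Theorem 5.2. Composition with this projection preserves computable analyticity and linear independence of germs. So Theorem 4.1 follows from Theorem 5.4. In the same way, Theorem 4.4 follows from Theorem 4.10, Lemma 5.3(2) and Section 2.3.

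For Theorem 4.2, note first that $S=(E-F)/T$, so the four listed quantities generate $\mathbb K$. Take distinct rationals $T_1,\dots,T_e\in(0,1)$, and let $\xi=(Z^{[h]}(T_a))_{a\le e,\,h\le2}$. By Definition 3.1, the numbers $Z(T_a),F(T_a),E(T_a),C(T_a)$ are the values at $\xi$ of the functions
$$x_a,\qquad-T_a\log x_a,\qquad\frac{y_a}{x_a},\qquad\frac{\ln2}{T_a^2}\Bigl(\frac{z_a}{x_a}-\frac{y_a^2}{x_a^2}\Bigr).\tag{15}$$
These $4e$ functions are computable analytic at $\xi$. They are algebraically independent over $\mathbb R$, since they generate the same field as the functions $x_a,y_a,z_a,\log x_a$. Theorem 4.1, applied to monomials in the functions (15), shows that their values satisfy no nontrivial polynomial relation over $\mathbb Q$. This proves part 1.

For part 2, write each $\theta_i$ as the value of a rational function $Q_i$, with rational coefficients, of finitely many of the generators. The $Q_i$ are linearly independent over $\mathbb Q$, and hence over $\mathbb R$. Substitute (15) into $Q_i/Q_0$. This gives functions $1,f_1,\dots,f_k$ that are computable analytic at $\xi$ and linearly independent over $\mathbb R$. By Theorem 4.1, the vector $(\theta_1/\theta_0,\dots,\theta_k/\theta_0)$ is badly approximable, as required. $\square$

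### 5.5 The proof of Theorem 4.3

By Theorem 5.4, it suffices to show that the real $\xi$ in question is evasive for $A=1/2$. After dividing by the leading coefficient, we may take $P(y)=y-x$ with $x$ computable. Then $\|P\|_n=|\xi-x|+2^{-n}$. Put $q=H_n(P)$ and $J=c_1q$, where $c_1$ is a large integer. It is enough to derive a contradiction from
$$|\xi-x|<2^{-n-J}.\tag{16}$$

(1) Here $\xi=T$. Let $\Phi$ and $j$ be as in Theorem 3.3, with $\Phi(T)$ computable, and put $w(\ell)=\ell^j2^{-\ell/T}$.

On a small rational interval about $T$ we have $\Phi_k'\asymp1$ for all large $k$. So for large $k$ the equation $\Phi_k(y)=\Phi(T)$ has a unique solution $T^{(k)}$ in this interval, and $T^{(k)}$ is computable uniformly in $k$. By Theorem 3.3,
$$T^{(k)}-T\asymp\Phi(T)-\Phi_k(T)\asymp\sum_{i>k}w(|p_i|).\tag{17}$$

Given a large $n$, choose an integer $\ell$ with $w(\ell)\asymp2^{-n}$. Apply Lemma 5.1(2) and (3) with $1<\gamma<1/T$. Then (17) gives $T^{(k_\ell)}-T\ll2^{-n}$, and it follows that
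$$n=\ell/T^{(k_\ell)}-j\log\ell+O(1).$$
Hence $(\ell,k_\ell)$ determines $\sigma_n$ up to $O(1)$ bits, although $T$ is not computable.

Assume (16), and search for $k\ge k_\ell$ with $|T^{(k)}-x|<2^{-n-J}$. By Lemma 5.1(1), the $k$ that is found satisfies
$$H(k)\le\ell+q+2\log J+O(1).$$
By (17), every $i>k$ has $w(|p_i|)\ll2^{-J}w(\ell)$. Since $|p_i|>\ell$, this implies $|p_i|\ge\ell+TJ-O(1)$. Lemma 5.1(4) then gives
$$H(k)\ge\ell+TJ-O(1).$$
For large $c_1$ this is a contradiction.

(2) Here $H(\sigma_n)=Tn+O(1)$. Under (16), we can recover $\sigma_{n+J}$ from $\sigma_n$, $J$, a name of $P$ and $O(1)$ further bits. Thus
$$T(n+J)\le Tn+q+2\log J+O(1),$$
which is again false for large $c_1$. $\square$

## 6 Some properties of the hypotheses

The restriction $T<1$ marks a real change in arithmetic behavior.

**Theorem 6.1.** For computable $T\in(0,1]$, the continued fraction of $Z(T)$ has bounded partial quotients if and only if $T<1$.

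*Proof.* For $T<1$, apply Theorem 4.1. For each rational $c>0$, consider the set of $y\in[0,1]$ with $|qy-q'|\ge c/q$ for all integers $q\ge1$ and $q'$. This set is effectively closed and null, so it contains no Martin-Löf random real. Since $Z(1)=\Omega$ is Martin-Löf random [5, 8], it is not badly approximable. $\square$

The two computability assumptions in Theorem 4.1 cannot be omitted. The function $Z$ is continuous and increasing, so it takes rational values at a dense set of temperatures. Also, if noncomputable analytic functions were allowed in the definition of total bad approximability, the function $y\mapsto y-\xi$ would defeat every real $\xi$.

Finally, the matrix $A$ in Theorem 5.2 cannot in general be replaced by $I/2$. Let $\xi=(Z(T_1),Z(T_2))$, with computable $0<T_1<T_2<1$. From $n$ bits of the second coordinate we can compute $k$ with $Z(T_2)-Z_k(T_2)\le2^{1-n}$. Then
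$$0<Z(T_1)-Z_k(T_1)\le2^{(1-n)T_2/T_1}.$$
For $A=I/2$, the polynomial $P=y_1-Z_k(T_1)$ has $H_n(P)=O(1)$ and $\|P\|_n\ge2^{-n}$, so it violates (3) for large $n$. Thus, on squares, the point $\xi$ is always exceptionally close to a line that can be predicted in advance. This is the reason for proving Theorem 4.10 for arbitrary scale matrices.
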